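# Knowing Why and a Bernays–Schönfinkel Class for Epistemic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** To say that someone knows why the window broke is to quantify into a knowledge operator: there is an explanation which she knows to be one. Xu, Wang and Studer hid this quantifier inside a modality, hoping for good computational behaviour. We show that it can be used far more freely. We work in equality-free first-order epistemic logic with common knowledge, over constant-domain S5 models. Consider the sentences in negation normal form in which no universally quantified variable is free in a subformula beginning with $\exists$, $K_i$ or $C_G$. Without function symbols, their satisfiability problem is decidable and Tower-complete, with no bound on variables or arities, and the standard axioms refute every unsatisfiable one. Function symbols and a Horn theory may be added if universal variables occur only in negated atoms. Completeness then persists, and so does decidability whenever a certain non-modal problem about the theory is decidable. As an application, the quantified logic of knowing why with negation restricted to sentences is completely axiomatized for every tautology ground. It is decidable when the ground is finite or consists of all tautologies.

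## 1 Introduction

Since Hintikka [8], knowing who, what or how has been analysed by placing an existential quantifier in front of a knowledge operator. Xu, Wang and Studer [23] extended this analysis to knowing why. Writing $x{:}\varphi$ for "$x$ explains $\varphi$", they read "agent $i$ knows why $\varphi$" as $\exists x\,K_i(x{:}\varphi\wedge\varphi)$. Explanations form a constant domain, and an operation $x\cdot y$ combines them by modus ponens.

Their language contains this one pattern only, as a modality $Ky_i$. There is good reason for such caution. Quantified S5 is undecidable even with monadic predicates [11], and quantified common knowledge logic is not recursively axiomatizable [21]. Yet much of what one wants to say about explanations needs other patterns. For example, omitting the conjuncts which say that the explained facts are true:

- $K_i\exists x(x{:}p)\wedge\neg\exists xK_i(x{:}p)$: I know that the failure has an explanation, but I do not know why it happened.
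- $\exists xK_i(q\to x{:}p)$: given that the power was on, I know why it happened.
- $\exists xC_G(x{:}p)$: some explanation of it is commonly known.
- $\exists xK_i(x{:}p\wedge x{:}q)$: I know a single explanation of two phenomena.
- $\exists xK_i\exists yK_j((x\cdot y){:}p)$: there is a law of which I know that the engineer knows circumstances that combine with it to explain the failure.

The first example is the distinction that motivates [23], and the next two are variants of notions left there for future work. The last has two free variables under $K_j$. It is therefore not *monodic*, and monodicity is the established source of decidability for this semantics [1, 18, 22]. The other known restriction, *bundling* $\exists x$ with $K$, is undecidable over S5 [20].

So how much quantification into knowledge can we afford? Our answer is that existential variables may be quantified into knowledge without limit. The restriction should fall on universal variables. Over constant-domain S5 models with common knowledge, and without equality, we prove the following.

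1. A function-free class $\mathbf{BSK}$ is decidable and Tower-complete, and the standard axioms refute all its unsatisfiable sentences (Theorem 8). It contains the equality-free Bernays–Schönfinkel class [2] and the one-variable fragment, and allows any nesting of $\exists$, $K_i$ and $C_G$.
2. For a companion class with function symbols, completeness holds over every Horn theory, and satisfiability reduces to a non-modal *uniform answer problem* (Theorem 8).
3. All the examples above belong to a logic of knowing why whose sentences are closed under the Boolean connectives. It is complete for every tautology ground. It is decidable for finite grounds, for the ground suggested in [23], and for the ground of all tautologies (Theorem 9).
4. Each minimal relaxation of the bounds on free variables in $\mathbf{BSK}$ is undecidable, and so is the addition of equality (Theorem 21).

The proof generalizes two features of the canonical model in [23]. There, each world carries witnesses for its knowledge-why, and each failed explanation is refuted at an accessible world built for it. Here:

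- The witnesses of nested quantifiers form one infinitely branching tree of bounded height.
- A world is a labelling of this tree, and every symmetric copy of a world is again a world. The copies supply the refuting worlds.
- Up to symmetry there are finitely many worlds, so the infinite model can be searched for and checked.

Section 2 introduces the logics and states the main theorems. Section 3 proves completeness and decidability, and Section 4 gives the lower bounds. Section 5 compares the results with earlier work, and Section 6 concludes.

## 2 A Quantified Logic of Knowing Why

**Definition 1 (Language).** Fix a finite non-empty set $\mathbf I$ of agents and a countable first-order signature without equality. Formulas are given by
$$\varphi::=A\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x\varphi\mid K_i\varphi\mid C_G\varphi,$$
where $A$ is an atom, $i\in\mathbf I$ and $\emptyset\ne G\subseteq\mathbf I$. The duals of $\exists,K_i,C_G$ are $\forall,\widehat K_i,\widehat C_G$. Constants count as function symbols, and propositional letters as predicates.

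**Definition 2 (Model).** A model is a tuple $\mathcal M=(W,E,\{R_i\}_{i\in\mathbf I},V)$ where:

- $W$ is a non-empty set of worlds, and each $R_i$ is an equivalence relation on it.
- $E$ is a non-empty domain, with a world-independent interpretation of the function symbols.
- $V$ interprets each predicate at each world.

Quantifiers range over $E$. The operator $K_i$ is the box for $R_i$, and $C_G$ is the box for the transitive closure of $\bigcup_{i\in G}R_i$.

A *Horn theory* $T$ is a set of clauses $\forall\bar x(A_1\wedge\dots\wedge A_m\to A)$, where $m\geq0$ and $A_1,\dots,A_m,A$ are atoms. A *$T$-model* satisfies these clauses at every world.

The language $\mathbf{ELKy}$ of [23] is built from propositional letters by $\neg$, $\wedge$, $K_i$ and $Ky_i$, with $\varphi\to\psi$ short for $\neg(\varphi\wedge\neg\psi)$. A *tautology ground* is a set $\Lambda\subseteq\mathbf{ELKy}$ of propositional tautologies.

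**Definition 3 (Language QKy).** Take the signature with the propositional letters, a constant $e$, a binary function symbol $\cdot$, and a unary predicate $x{:}\psi$ for each $\psi\in\mathbf{ELKy}$. The Horn theory $T_\Lambda$ consists of the clauses
$$x{:}(\psi\to\chi)\wedge y{:}\psi\to(x\cdot y){:}\chi,\qquad\qquad e{:}\psi\quad(\psi\in\Lambda).$$
The language $\mathbf{QKy}$ is given by
$$\varphi::=p\mid t{:}\psi\mid\neg\sigma\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x\varphi\mid K_i\varphi\mid C_G\varphi,$$
where $t$ is any term and $\sigma$ is a *sentence* of $\mathbf{QKy}$.

The $T_\Lambda$-models are the models of [23]. The clause $(Ky_i\psi)^\circ=\exists xK_i(x{:}\psi\wedge\psi^\circ)$ embeds $\mathbf{ELKy}$ in $\mathbf{QKy}$.

A sentence is *clean* if it is built from literals by $\wedge,\vee,\exists,\forall,K_i,\widehat K_i,C_G,\widehat C_G$ and no variable is bound twice. Each of its variables is then either *existential* or *universal*. Literals count as indivisible when we speak of subformulas. Every sentence has an equivalent clean form, obtained by pushing negations inwards and renaming variables.

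**Definition 4 (The two classes).** A clean sentence belongs to $\mathbf{BSK}$ if it has no function symbols and:

- (a) every subformula $\exists x\varphi$ has only existential free variables;
- (b) every subformula $K_i\varphi$ or $C_G\varphi$ has only existential free variables, or has just one free variable.

A clean sentence, possibly with function symbols, belongs to $\mathbf{BSK}^{\mathrm f}$ if every subformula that is an unnegated atom or begins with $\exists$, $K_i$ or $C_G$ has only existential free variables.

Neither class restricts $\forall$, $\widehat K_i$ or $\widehat C_G$. For instance, $\mathbf{BSK}$ contains
$$C_G\exists xK_i\exists yC_G\,\forall z\widehat K_j\forall z'\,\alpha(x,y,z,z')$$
for every combination $\alpha$ of function-free literals by $\wedge$ and $\vee$. Since $\exists$ may stand under $K_i$ and $C_G$, each world may need new witnesses. Since $\widehat K_j$ may stand under $\forall$, each tuple of witnesses may need a new world. So the classical small-domain argument for the Bernays–Schönfinkel class does not apply.

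**Proposition 5.** *The clean form of every $\mathbf{QKy}$-sentence belongs to $\mathbf{BSK}^{\mathrm f}$.*

*Proof.* Negation applies only to sentences. Hence there is no negation between a quantifier and an occurrence of the variable it binds. If the quantifier becomes universal, then every $\exists$, $K_i$ and $C_G$ on the way to that occurrence is dualized too, and the atom containing the occurrence is negated. □

The proof system is the expected one. Its schemas range over all formulas of Definition 1, and $\Box$ stands for any $K_i$ or $C_G$.

| | System $\mathbb{SQK}(T)$ |
|---|---|
| FO | the axioms and rules of classical first-order logic |
| S5 | the S5 axioms and necessitation for $\Box$ |
| BF | $\forall x\Box\varphi\to\Box\forall x\varphi$ |
| CK | $C_G\varphi\to K_i\varphi$, for $i\in G$ |
| IND | $C_G(\varphi\to\bigwedge_{i\in G}K_i\varphi)\to(\varphi\to C_G\varphi)$ |
| HORN | the clauses of $T$ |

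The system is sound for $T$-models. A *general $T$-model* is like a $T$-model, except that each $C_G$ is interpreted by its own equivalence relation, subject to all axioms being true at all worlds under all assignments. Every $T$-model is a general one. The canonical model for systems with the Barcan formula [9, Ch. 14], with terms as its domain and one relation for each box, gives the following standard fact.

**Fact 6.** *Every $\mathbb{SQK}(T)$-consistent sentence is true at some world of a general $T$-model.*

With function symbols, some assumption on $T$ is needed, as Horn consequence is itself undecidable. The assumption concerns the non-modal core of knowing why: is there one answer that works in each of several situations?

**Definition 7 (Uniform answer problem).** An instance of $\mathrm{UA}(T)$ consists of:

- finitely many new constants;
- unknowns $z_1,\dots,z_p$, where $p\ge0$, each with a set of permitted new constants;
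- finitely many pairs $(\Gamma_j,A_j(\bar z))$, where $\Gamma_j$ is a finite set of ground atoms and $A_j$ is an atom.

The question is whether there are ground terms $t_1,\dots,t_p$, each containing only the new constants permitted for its unknown, such that $T\cup\Gamma_j\vDash A_j(\bar t)$ for all $j$.

Tower is the class of problems solvable in time bounded by a tower of exponentials of elementary height. Completeness for it is under elementary reductions [17].

**Theorem 8 (Main theorem).**

1. *Satisfiability for $\mathbf{BSK}$ is decidable and Tower-complete. A sentence $\sigma\in\mathbf{BSK}$ is unsatisfiable iff $\mathbb{SQK}(\emptyset)\vdash\neg\sigma$.*
2. *For every Horn theory $T$, satisfiability for $\mathbf{BSK}^{\mathrm f}$ in $T$-models is decidable with an oracle for $\mathrm{UA}(T)$. A sentence $\sigma\in\mathbf{BSK}^{\mathrm f}$ has no $T$-model iff $\mathbb{SQK}(T)\vdash\neg\sigma$.*

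Let $\Lambda_\wedge$ be the set of all instances of $\varphi\wedge\psi\to\varphi$ and $\varphi\wedge\psi\to\psi$, which is the example given in [23]. Let $\Lambda_{\mathrm{all}}$ be the set of all tautologies.

**Theorem 9 (Knowing why).** *For every $\Lambda$, a $\mathbf{QKy}$-sentence is valid in $T_\Lambda$-models iff it is provable in $\mathbb{SQK}(T_\Lambda)$. Validity is decidable if $\Lambda$ is finite, $\Lambda_\wedge$ or $\Lambda_{\mathrm{all}}$. For finite $\Lambda$ it is Tower-complete.*

## 3 Completeness and Decidability

We treat both classes together. In the *relational case*, $\sigma\in\mathbf{BSK}$, $T=\emptyset$, and function symbols are dropped from the signature. In the *functional case*, $\sigma\in\mathbf{BSK}^{\mathrm f}$ and $T$ is any Horn theory.

List the existential variables of $\sigma$ as $x_1,\dots,x_n$, in the left-to-right order of their quantifiers. Adding a vacuous quantifier if necessary, assume $n\ge1$. In both cases, the free variables of a subformula $\exists x_j\varphi$ are among $x_1,\dots,x_{j-1}$.

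Let $\Sigma$ consist of the subformulas of $\sigma$, together with $K_iC_G\varphi$ for each subformula $C_G\varphi$ and each $i\in G$. Let $\Sigma_i$ consist of the members of $\Sigma$ that begin with $K_i$.

### 3.1 Symbolic models

All trees are rooted and have height at most $n$, with the root at level $0$. A *subtree* contains the root and is closed under parents. A *tree map* preserves the root and the parent function. It is *locally onto* if it maps the children of each node onto the children of its image.

For a node $d$ of level $j$, let $\bar d=(d_1,\dots,d_j)$ list the non-root nodes on the path to $d=d_j$. For a tuple $\bar a=(a_1,\dots,a_j)$ with $1\le j\le n$, let $\langle\bar a\rangle$ be the assignment that sends $x_l$ to $a_l$ for $l\le j$, and every other variable to $a_j$.

A *labelled tree* has all its leaves at level $n$ and carries a label $\ell(y)\subseteq\Sigma$ at each node $y$, with $\emptyset$ at the root. The *type* and the *$i$-type* of a node are defined from the leaves upwards:
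$$\mathrm{tp}(y)=\big(\ell(y),\{\mathrm{tp}(y')\mid y'\text{ a child of }y\}\big),$$
$$\mathrm{tp}_i(y)=\big(\ell(y)\cap\Sigma_i,\{\mathrm{tp}_i(y')\mid y'\text{ a child of }y\}\big).$$
The type determines the $i$-type. The number $\nu$ of possible types is bounded by a tower of exponentials of height $O(|\sigma|)$.

**Definition 10 (State).** A *state* is a labelled tree in which each node has at most $\nu+|\sigma|$ children. In the relational case, it also carries an interpretation of the predicates of $\sigma$ on its non-root nodes. We identify isomorphic states, so there are finitely many.

Let $D=\mathbb N^{\le n}$ be the infinitely branching tree of height $n$. A *covering* of a finite labelled tree $S$ is a tree map $f:D\to S$ such that, for every $d$, each child of $f(d)$ is the image of infinitely many children of $d$. Every tree map from a finite subtree of $D$ to $S$ extends to a covering. If $f$ is a covering and $r:D\to D$ is locally onto, then $f\circ r$ is a covering.

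We use the non-root nodes of $D$ as new constants. For a tree map $g$ from a subtree $X\subseteq D$ to a state, its set of *facts* is
$$F(g)=\{A\langle\bar d\rangle\mid d\in X\text{ is not the root},\ A\in\ell(g(d))\text{ is an atom}\}.$$

**Definition 11 (Symbolic model).** For a non-empty set $\mathcal Q$ of states, the model $\mathcal M_{\mathcal Q}$ is defined as follows.

- The domain is the algebra of ground terms over the non-root nodes of $D$. In the relational case it consists of these nodes alone.
- The worlds are the pairs $(S,f)$ with $S\in\mathcal Q$ and $f$ a covering of $S$.
- $(S,f)R_i(S',f')$ iff $\mathrm{tp}_i(f(d))=\mathrm{tp}_i(f'(d))$ for all $d\in D$.
- In the relational case, $P(d^1,\dots,d^m)$ holds at $(S,f)$ iff $P(f(d^1),\dots,f(d^m))$ holds in $S$. Predicates outside $\sigma$ are empty.
- In the functional case, a ground atom $A$ holds at $(S,f)$ iff $T\cup F(f)\vDash A$.

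This is a $T$-model. For subformulas of $\sigma$, let $\Vdash$ be satisfaction in $\mathcal M_{\mathcal Q}$ with one change: existential variables range over non-root nodes only. Since $\sigma$ is in negation normal form, $\Vdash$ implies $\vDash$.

We will repeatedly extend finite tree maps.

**Lemma 12 (Extension).** *Let $S,S'$ be finite labelled trees, $f$ a covering of $S$, and $X$ a finite subtree of $D$.*

1. *Every tree map $g:X\to S'$ with $\mathrm{tp}_i\circ g=\mathrm{tp}_i\circ f$ on $X$ extends to a covering $f'$ of $S'$ with $\mathrm{tp}_i\circ f'=\mathrm{tp}_i\circ f$ on $D$.*
2. *Let $f'$ be a covering of $S$. Every tree map $r_0:X\to D$ with $f\circ r_0=f'$ on $X$ extends to a locally onto $r:D\to D$ with $f\circ r=f'$. If $r_0$ is injective, $r$ can be chosen to be an automorphism.*

*Proof.* We work from the root downwards. Suppose the extension is defined at $d$ and satisfies the required equation there.

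(1) The same $i$-types occur among the children of $f(d)$ and of $f'(d)$. For each such $i$-type $\tau$, infinitely many children of $d$ have an $f$-image of $i$-type $\tau$, and $g$ is defined on finitely many of them. Map the others to the children of $f'(d)$ of $i$-type $\tau$, taking each value infinitely often.

(2) Fix a child $y$ of $f'(d)=f(r(d))$. The children of $d$ with $f'$-image $y$ form a countably infinite set. So do the children of $r(d)$ with $f$-image $y$. The map $r_0$ gives a finite partial map from the first set to the second. Extend it to a surjection, and to a bijection if $r_0$ is injective. □

### 3.2 From general models to symbolic models

Fix a general $T$-model $\mathcal M$ with domain $E$. Each world $w$ labels the tree $E^{\le n}$ by
$$\ell^w(\bar a)=\{\varphi\in\Sigma\mid\mathcal M,w\vDash\varphi\langle\bar a\rangle\}$$
for non-empty $\bar a$. Write $\mathrm{tp}^w$ and $\mathrm{tp}^w_i$ for the resulting types. A formula beginning with $K_i$ has the same truth value throughout an $R_i$-class, so
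$$wR_iv\quad\text{implies}\quad\mathrm{tp}^w_i=\mathrm{tp}^v_i.\tag{1}$$

Let $h$ map the non-root nodes of $D$ to $E$, and extend it homomorphically to ground terms. We say that $(w,h)$ *matches* $(S,f)$ if:

- $\mathrm{tp}^w(h\bar d)=\mathrm{tp}(f(d))$ for every $d\in D$;
- in the relational case, an atom $P(d^1,\dots,d^m)$ with $P$ in $\sigma$ holds at $(S,f)$ iff $\mathcal M,w\vDash P(hd^1,\dots,hd^m)$.

Let $\mathcal Q$ be the set of states $S$ for which some $(S,f)$ has a match. Then *every* world of $\mathcal M_{\mathcal Q}$ has a match. Indeed, by Lemma 12(2) any other covering of $S$ is $f\circ r$ for an automorphism $r$. If $(w,h)$ matches $(S,f)$, then $(w,h\circ r)$ matches $(S,f\circ r)$.

The next lemma moves to a new world while keeping the meaning of finitely many nodes. All other nodes may change their meaning.

**Lemma 13 (Existence Lemma).** *Let $v$ be a world of $\mathcal M$, let $X$ be a finite subtree of $D$, and let $h$ map its non-root nodes to $E$. In the relational case, assume that $X$ has at most $|\sigma|$ leaves. Then some world $(S',f')$ of $\mathcal M_{\mathcal Q}$ has a match $(v,h')$ with $h'$ extending $h$.*

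*If moreover $(S,f)$ is a world with $\mathrm{tp}_i(f(d))=\mathrm{tp}^v_i(h\bar d)$ for all $d\in X$, we can ensure that $(S,f)R_i(S',f')$.*

*Proof.* We enlarge $X$ to a finite tree $Y$ and extend $h$ to it, from the root downwards. Give each node $y$ of level less than $n$ at most $\nu$ new children $y'$. Choose their $h$-values so that the types $\mathrm{tp}^v(h\bar y')$ exhaust the types of the children of $h\bar y$ in $E^{\le n}$. Label each $y$ by $\ell^v(h\bar y)$. Induction from the leaves gives $\mathrm{tp}(y)=\mathrm{tp}^v(h\bar y)$.

Extend the inclusion $X\to Y$ to a covering $g:D\to Y$. Under the additional hypothesis, Lemma 12(1) lets us do this with $\mathrm{tp}_i\circ g=\mathrm{tp}_i\circ f$. Put $h'=h\circ g$.

In the relational case, each node of $Y$ has at most $\nu+|\sigma|$ children. Let $S'$ be $Y$, with the predicates pulled back from $v$ along $h$, and let $f'=g$.

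In the functional case, obtain $S'$ from $Y$ by keeping, from the root downwards, one child of each type at every node. This does not change the types of the remaining nodes. There is a unique type-preserving tree map $\pi:Y\to S'$, and it is locally onto. Let $f'=\pi\circ g$, which is a covering.

In both cases $S'$ is a state and $\mathrm{tp}(f'(d))=\mathrm{tp}(g(d))=\mathrm{tp}^v(h'\bar d)$ for all $d$. Thus $(v,h')$ matches $(S',f')$, so $S'\in\mathcal Q$. The last assertion follows from the choice of $g$. □

Call an assignment $s$ in $\mathcal M_{\mathcal Q}$ *aligned* if $(s(x_1),\dots,s(x_n))=\bar b$ for some leaf $b$ of $D$.

**Lemma 14 (Truth Lemma).** *Let $\varphi$ be a subformula of $\sigma$, let $(w,h)$ match $(S,f)$, and let $s$ be aligned. If $\mathcal M,w\vDash\varphi[h\circ s]$, then $(S,f)\Vdash\varphi[s]$.*

*Proof.* We use induction on $\varphi$, simultaneously for all worlds, matches and assignments. Let $b$ be the leaf given by $s$. The cases of $\wedge$ and $\vee$ are immediate.

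**Literals.** In the relational case this is part of the definition of a match. In the functional case, an unnegated atom $A$ has only existential variables. Hence $A\in\ell^w(h\bar b)=\ell(f(b))$, and $A[s]\in F(f)$.

For a negated atom, note that $T$ and all facts in $F(f)$ are true at $w$ when nodes are interpreted by $h$. So is each of their consequences. An atom that is false at $w$ under $h$ is therefore false at $(S,f)$.

**$\varphi=\forall z\psi$.** For every ground term $t$, the assignment $s[z\mapsto t]$ is aligned and $\mathcal M,w\vDash\psi[h\circ s[z\mapsto t]]$. Apply the induction hypothesis.

**$\varphi=\exists x_j\psi$.** The free variables of $\psi$ are among $x_1,\dots,x_j$. So $\psi\in\ell^w(hb_1,\dots,hb_{j-1},a)$ for some $a\in E$. Let $d$ be the ancestor of $b$ at level $j-1$. Since $\mathrm{tp}(f(d))=\mathrm{tp}^w(h\bar d)$ and $f$ is a covering, $d$ has a child $d'$ with $\psi\in\ell(f(d'))=\ell^w(h\bar d')$.

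Apply the induction hypothesis to an assignment aligned with a leaf at or below $d'$. That assignment agrees with $s[x_j\mapsto d']$ on the free variables of $\psi$, so $d'$ is a witness.

**$\varphi=K_i\psi$ or $\varphi=C_G\psi$.** There is a node $d$ such that $\langle\bar d\rangle$ agrees with $s$ on the free variables of $\varphi$. If these are all existential, take $d=b$. Otherwise we are in the relational case and there is a single free variable $z$, and we take $d=s(z)$. It follows that $\varphi\in\ell(f(d))$.

Let $(S',f')$ be accessible from $(S,f)$ for the operator in question. We claim that $\varphi\in\ell(f'(d))$. For $K_i\psi$ this follows from the definition of $R_i$. For $C_G\psi$, the equivalence $C_G\psi\leftrightarrow K_iC_G\psi$ holds throughout $\mathcal M$ for $i\in G$. As every world has a match, each label contains both formulas or neither. So $C_G\psi$ stays in the label of the image of $d$ at each $R_i$-step with $i\in G$.

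Now take any match $(v,h')$ of $(S',f')$. Then $\mathcal M,v\vDash\varphi[h'\circ s]$, and by reflexivity $\mathcal M,v\vDash\psi[h'\circ s]$. The induction hypothesis gives $(S',f')\Vdash\psi[s]$.

For the last two cases, let $X$ be the least subtree containing all nodes that occur in the $s$-values of the free variables of $\varphi$. In the relational case it has at most $|\sigma|$ leaves.

**$\varphi=\widehat K_i\psi$.** Choose $v$ with $wR_iv$ and $\mathcal M,v\vDash\psi[h\circ s]$. By (1) and Lemma 13, some $R_i$-successor of $(S,f)$ has a match $(v,h')$ with $h'=h$ on $X$. Then $\mathcal M,v\vDash\psi[h'\circ s]$, and the induction hypothesis applies.

**$\varphi=\widehat C_G\psi$.** In a general model there need not be a finite path from $w$ to a witness. We use a coarser relation. Write $v\approx_iv'$ if $\mathrm{tp}^v_i(h\bar d)=\mathrm{tp}^{v'}_i(h\bar d)$ for all $d\in X$. Let $Z$ be the set of worlds reachable from $w$ by $\approx_i$-steps with $i\in G$.

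The set $Z$ is definable with parameters. First, for each type, "$\bar a$ has this type" is expressed by a formula, by induction from the leaves. The formula lists the members of $\Sigma$ that hold and that fail. It also says that each child type is the type of some extension $\bar aa$, and that every such extension has one of the child types. Second, membership of $v$ in $Z$ depends only on the family $(\mathrm{tp}^v(h\bar d))_{d\in X}$, and there are finitely many such families. So some formula $\theta$, with the elements $h(d)$ as parameters, is true exactly on $Z$.

By (1), $\theta\to\bigwedge_{i\in G}K_i\theta$ is true at every world. IND gives $\mathcal M,w\vDash C_G\theta$. Hence $\psi[h\circ s]$ holds at some $v\in Z$. Apply Lemma 13 at each step of a $\approx$-path from $w$ to $v$, always with the same $X$ and the same restriction of $h$. This yields a $G$-path in $\mathcal M_{\mathcal Q}$ from $(S,f)$ to a world with a match $(v,h')$, where $h'=h$ on $X$. Apply the induction hypothesis there. □

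**Theorem 15 (Completeness).** *In both cases, the following are equivalent:*

1. *$\sigma$ is $\mathbb{SQK}(T)$-consistent.*
2. *$(S,f)\Vdash\sigma$ for some world of some symbolic model.*
3. *$\sigma$ is satisfiable in a $T$-model.*

*Proof.* If $\sigma$ is consistent, Fact 6 makes it true at a world $w$ of a general model. Lemma 13, with $X$ the root alone, gives a world with a match $(w,h)$, and Lemma 14 gives (2). Next, (2) implies (3) because $\Vdash$ implies $\vDash$. Finally, (3) implies (1) by soundness. □

### 3.3 Evaluating a symbolic model

There are finitely many sets $\mathcal Q$, but each $\mathcal M_{\mathcal Q}$ has an infinite domain. It remains to compute $\Vdash$. Fix any non-empty set $\mathcal Q$ of states.

A tree map $r:D\to D$ acts on ground terms by renaming nodes. If $r$ is an automorphism, Definition 11 gives
$$(S,f\circ r)\Vdash\varphi[s]\iff(S,f)\Vdash\varphi[r\circ s].\tag{2}$$
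A term is *over* $X$ if all its nodes lie in $X$. For a given formula, an assignment is over $X$ if the values of the free variables are.

**Lemma 16 (Symmetry).** *Let $\varphi$ be a subformula of $\sigma$ and $X$ a finite subtree of $D$.*

1. *If $s$ is over $X$ and the coverings $f,f'$ of $S$ agree on $X$, then $(S,f)\Vdash\varphi[s]$ iff $(S,f')\Vdash\varphi[s]$.*
2. *In the functional case, let $r:D\to D$ be locally onto and fix $X$ pointwise. Suppose $X$ contains the $s$-values of the free existential variables of $\varphi$. Then $(S,f)\Vdash\varphi[r\circ s]$ implies $(S,f\circ r)\Vdash\varphi[s]$.*

*Proof.* (1) Lemma 12(2) gives an automorphism $r$ that fixes $X$ pointwise and has $f\circ r=f'$. Apply equation (2).

(2) Use induction on $\varphi$, for all worlds and assignments. If $\varphi$ has no free universal variable, then $r\circ s$ and $s$ agree on its free variables, and part (1) applies. Otherwise, the definition of $\mathbf{BSK}^{\mathrm f}$ leaves only conjunctions, disjunctions and the following cases.

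- $\varphi=\neg A$. The renaming $r$ sends $F(f\circ r)$ into $F(f)$ and leaves $T$ unchanged. So if $A[s]$ holds at $(S,f\circ r)$, then $A[r\circ s]$ holds at $(S,f)$.
- $\varphi=\forall z\psi$. Given a term $t$, instantiate the assumption with $r(t)$ and use the induction hypothesis.
- $\varphi=\widehat K_i\psi$ or $\widehat C_G\psi$. The map $(S',f')\mapsto(S',f'\circ r)$ sends worlds to worlds and preserves every $R_i$. Apply it to the witnessing path and use the induction hypothesis. □

A *configuration over $X$* is a pair $c=(S,g)$, where $S\in\mathcal Q$ and $g:X\to S$ is a tree map on a finite subtree $X$. For $s$ over $X$, write $c\Vdash\varphi[s]$ if $(S,f)\Vdash\varphi[s]$ for a covering $f$ extending $g$. By Lemma 16(1), the choice of $f$ does not matter. Two configurations $(S,g)$ and $(S',g')$ over the same $X$ are *$i$-adjacent* if $\mathrm{tp}_i\circ g=\mathrm{tp}_i\circ g'$.

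Define $c^+=(S,g^+)$ over $X^+\supseteq X$ as follows. Below each $d\in X$, attach a fresh copy of the part of $S$ strictly below $g(d)$, and let $g^+$ send copies to their originals. Then $|X^+|\le|X|\,|S|$. For each $d\in X^+$, every child of $g^+(d)$ is the image of a child of $d$ in $X^+\setminus X$.

**Lemma 17 (Evaluation).** *Let $c=(S,g)$ and $s$ be over $X$. For subformulas of $\sigma$:*

1. *In the relational case, the truth of an atom $A[s]$ at $c$ is read off from $S$ through $g$. In the functional case, it holds iff $T\cup F(g^+)\vDash A[s]$.*
2. *$c\Vdash\exists x\psi[s]$ iff $c^+\Vdash\psi[s[x\mapsto d]]$ for some non-root $d\in X^+$.*
3. *$c\Vdash\forall z\psi[s]$ iff $c^+\Vdash\psi[s[z\mapsto t]]$ for all ground terms $t$ over $X^+$.*
4. *$K_i$ and $\widehat K_i$ quantify over the configurations $i$-adjacent to $c$. Likewise, $C_G$ and $\widehat C_G$ quantify over those reachable from $c$ by $i$-adjacency steps with $i\in G$.*

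*Proof.* Fix a covering $f$ extending $g^+$. Define a tree map $\rho:D\to X^+$ with $f\circ\rho=f$ as follows. On $X$ it is the identity. A node $d\notin X$ with parent $d'$ goes to a child of $\rho(d')$ in $X^+\setminus X$ that has the same $f$-image as $d$.

(1) The relational case is the definition. In the functional case, $F(g^+)\subseteq F(f)$. Conversely, $\rho$ sends $F(f)$ into $F(g^+)$ and fixes $A[s]$.

(2) Let $d$ be any non-root node. The map $\rho$ is injective on the subtree formed by $X$ and the path to $d$. This is because the added nodes have distinct levels and are sent outside $X$. By Lemma 12(2), this restriction extends to an automorphism $r$ with $f\circ r=f$. By equation (2), $d$ satisfies $\psi$ iff $\rho(d)$ does.

(3) In the relational case, argue as in (2). In the functional case, the direction from left to right is clear. For the converse, let $t$ be any ground term. Restrict $\rho$ to a finite subtree containing $X$ and the nodes of $t$. By Lemma 12(2), extend the restriction to a locally onto $r$ with $f\circ r=f$. The term $r(t)$ is over $X^+$, so $(S,f)\Vdash\psi[s[z\mapsto r(t)]]$. Lemma 16(2) gives $(S,f)\Vdash\psi[s[z\mapsto t]]$.

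(4) By Lemma 12(1), the restrictions to $X$ of the $R_i$-successors of a world are exactly the configurations $i$-adjacent to its own restriction. Iterating gives the statement about paths. □

**Theorem 18 (Decidability).** *Satisfiability for $\mathbf{BSK}$ is in Tower. Satisfiability for $\mathbf{BSK}^{\mathrm f}$ in $T$-models is decidable in Tower time with an oracle for $\mathrm{UA}(T)$.*

*Proof.* By Theorem 15, it suffices to test $c\Vdash\sigma$ for each set $\mathcal Q$ and each configuration $c$ over the root alone. Unfold $\sigma$ by Lemma 17. In the relational case every step has finitely many alternatives, so this is an algorithm.

In the functional case, keep the term in clause (3) as an unknown whose permitted constants are the non-root nodes of $X^+$. The configurations used later do not depend on its value. The unfolding therefore ends in a finite expression, built by conjunction, disjunction and universal quantification over unknowns from two kinds of statements:

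- $T\cup\Gamma\vDash A$, coming from unnegated atoms;
- $T\cup\Gamma\nvDash A(\bar z)$, coming from negated atoms.

Here each $\Gamma$ is a finite set of ground atoms. Statements of the first kind contain no unknowns, by the definition of $\mathbf{BSK}^{\mathrm f}$. The oracle decides them, and we replace them by their truth values.

Negate the remaining expression, rename its unknowns apart, move the quantifiers to the front, and put the matrix in disjunctive normal form. The ranges of the unknowns are non-empty, so these last steps preserve meaning. The result is a finite disjunction of instances of $\mathrm{UA}(T)$.

For the time bound, the size and number of states are elementary in $\nu$ and $|\sigma|$. The recursion has depth at most $|\sigma|$, and each step multiplies $|X|$ by at most the size of a state. So the whole procedure is elementary in $\nu$ and $|\sigma|$. □

### 3.4 Uniform answers for explanations

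**Proposition 19.** *If $\Lambda$ is finite, $\Lambda_\wedge$ or $\Lambda_{\mathrm{all}}$, then $\mathrm{UA}(T_\Lambda)$ is decidable in elementary time.*

*Proof.* For sets of formulas, put $Y\cdot Y'=\{\chi\mid(\psi\to\chi)\in Y\text{ for some }\psi\in Y'\}$. This operation distributes over unions in each argument. Given an instance, let $\mathrm{ex}_j(t)=\{\psi\mid T_\Lambda\cup\Gamma_j\vDash t{:}\psi\}$. By the form of the clauses, $\mathrm{ex}_j(t)$ is the union of:

- $\{\psi\mid t{:}\psi\in\Gamma_j\}$;
- $\Lambda$, if $t=e$;
- $\mathrm{ex}_j(t_1)\cdot\mathrm{ex}_j(t_2)$, if $t=t_1\cdot t_2$.

Let $\Phi$ be the finite set of subformulas of the formulas explained in the $\Gamma_j$, and also of the members of $\Lambda$ if $\Lambda$ is finite. Note that $Y\subseteq\Phi$ implies $Y\cdot Y'\subseteq\Phi$. We claim that all sets $\mathrm{ex}_j(t)$ have descriptions from a finite list, on which union, $\cdot$ and membership are computable.

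- If $\Lambda$ is finite, use the subsets of $\Phi$.
- For $\Lambda_\wedge$, use the sets $Y$ and $Y\cup\Lambda_\wedge$ with $Y\subseteq\Phi$. Indeed, $\Lambda_\wedge\cdot Y$ consists of the conjuncts of the conjunctions in $Y$, and $\Lambda_\wedge\cdot\Lambda_\wedge=\emptyset$.
- For $\Lambda_{\mathrm{all}}$, let $\mathrm{Cn}$ be tautological consequence. Use the unions of a subset of $\Phi$ with sets $\mathrm{Cn}(\Delta)$, where $\Delta\subseteq\Phi$. Indeed, $\Lambda_{\mathrm{all}}=\mathrm{Cn}(\emptyset)$, $\mathrm{Cn}(\Delta)\cdot\{\psi\}=\mathrm{Cn}(\Delta\cup\{\psi\})$ and $\mathrm{Cn}(\Delta)\cdot\mathrm{Cn}(\Delta')=\mathrm{Cn}(\Delta\cup\Delta')$.

The *profile* of $t$ lists the descriptions of the sets $\mathrm{ex}_j(t)$ produced by this recursion. It also records $t$ itself if $t$ occurs as a subterm in some $\Gamma_j$. There are elementarily many profiles, and the profile of $t_1\cdot t_2$ is computable from those of $t_1$ and $t_2$.

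For each unknown, generate all profiles obtainable from $e$ and its permitted constants. Then try all combinations. The profiles of $\bar t$ determine whether $T_\Lambda\cup\Gamma_j\vDash A_j(\bar t)$. A propositional letter follows just when it belongs to $\Gamma_j$. □

## 4 Complexity and Limits

Throughout this section there is one agent, whose operator we write $K$, and $C_G$ is not used.

**Theorem 20 (Hardness).** *Satisfiability is Tower-hard for $\mathbf{BSK}$, even with predicates of arity at most one. For every finite $\Lambda$, it is Tower-hard for $\mathbf{QKy}$ over $T_\Lambda$-models.*

*Proof.* Let $H_0=\{\emptyset\}$ and $H_{k+1}=\mathcal P(H_k)$. Consider sentences with variables $x^k$ ranging over $H_k$ and atoms $y^k\in x^{k+1}$. Their truth problem is Tower-hard, by the generic reductions in [12, 19]. (Those papers start from a two-element base type. This is our $H_1$, whose two elements are definable.) Let $\theta$ be such a sentence, with levels at most $m$.

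**Step 1: layered graphs.** A *layered graph* consists of sets $U_0,\dots,U_m$, not necessarily disjoint, and a binary relation $\varepsilon$. Define $\mathrm{val}_k:U_k\to H_k$ by
$$\mathrm{val}_0(a)=\emptyset,\qquad\mathrm{val}_{k+1}(a)=\{\mathrm{val}_k(b)\mid b\in U_k,\ b\,\varepsilon\,a\}.$$
*Graph formulas* are built from $\top$ and $\bot$ by $\wedge$, $\vee$, the quantifiers $\forall y^k$ and $\exists y^k$ over $U_k$, and their bounded versions $\forall y^k\varepsilon x^{k+1}$ and $\exists y^k\varepsilon x^{k+1}$. They are closed under negation, by duality. Put
$$\mathrm{Eq}_0=\top,\qquad\mathrm{Mem}_k(y,x)=\exists z^k\varepsilon x\ \mathrm{Eq}_k(y,z),$$
$$\mathrm{Eq}_{k+1}(x,x')=\forall y^k\varepsilon x\ \mathrm{Mem}_k(y,x')\ \wedge\ \forall y^k\varepsilon x'\ \mathrm{Mem}_k(y,x).$$
These formulas express equality and membership of values. Let $\mathrm{Full}$ be the conjunction of $\exists x^0\top$ and, for all $k<m$, of $\exists x^{k+1}\forall y^k\varepsilon x\,\bot$ and
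$$\forall x^{k+1}\forall y^k\exists u^{k+1}\forall z^k\big(\mathrm{Mem}_k(z,u)\leftrightarrow(\mathrm{Mem}_k(z,x)\vee\mathrm{Eq}_k(z,y))\big).$$
If $\mathrm{Full}$ holds, every $\mathrm{val}_k$ is onto. This follows by induction: the image of $\mathrm{val}_{k+1}$ contains $\emptyset$ and is closed under adding an element of the finite set $H_k$.

Let $\gamma$ be the conjunction of $\mathrm{Full}$ with the result of replacing $\in$ by $\mathrm{Mem}$ in $\theta$. If $\gamma$ holds in some layered graph, then $\theta$ is true. If $\theta$ is true, then $\gamma$ holds in the *standard graph*. Its layers are disjoint copies of the $H_k$, and $\varepsilon$ is membership between consecutive layers.

**Step 2: the translation.** Take unary predicates $P,P',O,N,L_0,\dots,L_m$ and letters $p_0,\dots,p_m$. Define
$$y\,\varepsilon\,x:=K(P(x)\vee P'(y)),\qquad U_0(x):=KL_0(x),$$
$$U_{k+1}(x):=K\Big(L_{k+1}(x)\wedge\big(O(x)\vee\exists y(N(y)\wedge U_k(y)\wedge y\,\varepsilon\,x)\big)\Big).$$
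The first formula is the dual of Kripke's coding of a binary relation [11]. The last says that wherever $O(x)$ fails, $N$ marks a member of $x$. This lets us replace the choice of an element by the choice of a world. The translation $\sharp$ commutes with $\top,\bot,\wedge,\vee$, and

$$\begin{aligned}
(\forall y^k\varphi)^\sharp&=\forall y(U_k(y)\to\varphi^\sharp),\\
(\forall y^k\varepsilon x\,\varphi)^\sharp&=\forall y(U_k(y)\wedge y\,\varepsilon\,x\to\varphi^\sharp),\\
(\exists y^k\varphi)^\sharp&=\widehat K\big(p_k\wedge\forall y(N(y)\to\varphi^\sharp)\big),\\
(\exists y^k\varepsilon x\,\varphi)^\sharp&=\widehat K\big(\neg O(x)\wedge\forall y(N(y)\to\varphi^\sharp)\big).
\end{aligned}$$

Let
$$\sigma_\theta=\gamma^\sharp\wedge\bigwedge_{k\le m}K\big(p_k\to\exists y(N(y)\wedge U_k(y))\big).$$
The negation of each $\varphi^\sharp$ can be written with atoms, negated propositional letters, $\wedge$, $\vee$, $\exists$ and $K$. Hence $\sigma_\theta$ can be written with negation on sentences only, and its clean form is in $\mathbf{BSK}$. It is computed from $\theta$ in elementary time.

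**Claim 1.** *If $\sigma_\theta$ is satisfiable, then $\theta$ is true.*

Work in the equivalence class of a world satisfying $\sigma_\theta$. The formulas $U_k$, $\varepsilon$ and $\varphi^\sharp$ have constant truth values on this class. The first two define a layered graph. We show by induction that $\varphi^\sharp$ implies $\varphi$, for assignments respecting the layers. Only the existential cases need an argument. In each of them there is a world at which all elements of $N$ satisfy $\varphi^\sharp$.

In the unbounded case, $p_k$ holds at that world, so $N$ contains an element of $U_k$. In the bounded case, $O(x)$ fails there and $x\in U_{k+1}$, so $N$ contains some $y\in U_k$ with $y\,\varepsilon\,x$. Thus $\gamma$ holds in the graph, and Step 1 applies.

**Claim 2.** *If $\theta$ is true, then $\sigma_\theta$ is satisfiable.*

Take the standard graph as domain, with all worlds mutually accessible. Let $L_k$ denote layer $k$ everywhere. In a default world, $P$, $P'$ and $O$ hold of everything, $N$ is empty, and all $p_k$ are false. Add the following variants of it:

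- for each pair $(a,b)$ where $b\,\varepsilon\,a$ fails, a world where $P$ fails just at $a$ and $P'$ fails just at $b$;
- for each pair with $b\,\varepsilon\,a$, a world where $O$ fails just at $a$ and $N=\{b\}$;
- for each $b$ in layer $k$, a world where $p_k$ holds and $N=\{b\}$.

The formulas $\varepsilon$ and $U_k$ define the standard graph, the latter by induction on $k$. The conjuncts about the $p_k$ hold. By induction $\varphi$ implies $\varphi^\sharp$, using the world that marks the chosen witness in the existential cases. This proves the claim.

For $\mathbf{QKy}$, replace the unary predicates by predicates $x{:}q$, for distinct letters $q$ not occurring in $\Lambda$. Claim 1 is unaffected. In Claim 2, let the old elements explain no other formulas. Add an element $e$ that explains exactly the subformulas of members of $\Lambda$, and let every product be $e$. This gives a $T_\Lambda$-model. The new element satisfies neither $N$ nor any $L_k$, so $\sigma_\theta$ remains true. □

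*Proof of Theorems 8 and 9.* Theorem 8 follows from Theorems 15, 18 and 20. For Theorem 9, recall that $\mathbf{QKy}$-sentences are closed under negation. Apply Proposition 5 and the same three theorems, with Proposition 19 supplying the oracle. □

The next result shows that the bounds on free variables in $\mathbf{BSK}$ cannot be raised. Parts (1) and (5) are classical and are included for comparison.

**Theorem 21 (Limits).** *Satisfiability becomes undecidable if $\mathbf{BSK}$ is extended by allowing any one of the following:*

1. *$\exists$-subformulas whose only free variable is universal;*
2. *$K$-subformulas with one universal and one existential free variable;*
3. *$K$-subformulas with two free variables, both universal;*
4. *equality;*
5. *one unary function symbol.*

*Proof.* Satisfiability of relational, equality-free sentences $\forall x\exists y\forall z\,\alpha$, with $\alpha$ quantifier-free, is undecidable [10]. Take fresh predicates $B$ and $N$, and let $\eta=\forall x\widehat KN(x)$. Conjoin $\forall x\forall y\forall z(B(x,y)\to\alpha)$ with, respectively:

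1. $\forall x\exists yB(x,y)$;
2. $\eta\wedge K\exists y\forall x(N(x)\to KB(x,y))$;
3. $\eta\wedge K\exists y\forall x(N(x)\to B(x,y))\wedge\forall x\forall y(B(x,y)\vee K\neg B(x,y))$;
4. $\eta\wedge K\exists x\exists y(KB(x,y)\wedge\forall z(N(z)\to z=x))$;
5. $\forall xB(x,g(x))$.

The clean form of each result lies in the corresponding extension.

Each of the five sentences implies $\forall x\exists yB(x,y)$. For (2)–(4), take any element $a$. By $\eta$ there is an accessible world where $N(a)$ holds. The second conjunct gives some $b$ with $B(a,b)$ there. The inner $K$ in (2) and (4), or the last conjunct in (3), carries this fact back to the initial world. So a model of the conjunction yields a model of $\forall x\exists y\forall z\,\alpha$.

Conversely, take a model of that sentence with a Skolem function $g$. Use one world for each element $a$, with all worlds mutually accessible and $N=\{a\}$ at the world for $a$. Interpret $B$ as the graph of $g$, and keep the other predicates the same at all worlds. All the sentences above hold in this model. □

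Part (5) also shows why $\mathbf{BSK}^{\mathrm f}$ has to restrict unnegated atoms.

## 5 Comparison with earlier work

**Logics of knowing why.** Xu, Wang and Studer [23] axiomatize $\mathbf{ELKy}$ and observe that it can be seen as a fragment of Fitting's quantified logic of evidence [6] extended with knowledge. Pischke [16] studies public announcements and gives an axiomatization of conditional knowing why. Wei [24] proves completeness and decidability for the finite levels of a graded logic of understanding. These languages fix their quantifier patterns in advance, and their axiomatizations stay inside the propositional language. Theorem 9 covers all nestings of $\exists$, $K_i$ and $C_G$ at once. Its derivations may use arbitrary first-order formulas.

**Monodic fragments.** Monodic formulas have at most one free variable under each modal operator. Wolter and Zakharyaschev [22] proved many monodic fragments decidable. Sturm, Wolter and Zakharyaschev [18] axiomatized the monodic fragment with common knowledge. Artale et al. [1] treat counting and non-rigid constants. The class $\mathbf{BSK}$ is incomparable with the monodic guarded and two-variable fragments. They allow $\forall x\exists yB(x,y)$, while $\mathbf{BSK}$ allows any number of variables under modal operators. Our states play the role of their quasistates, but they must record a tree of dependent witnesses.

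**Bundled fragments.** The $\exists\Box$ fragment is decidable over arbitrary frames [13, 20] and undecidable over S5 [20]. It allows negation on open formulas, and hence universal variables inside a later $\exists yK$. The table summarizes these differences for constant-domain S5 models without equality.

| Restriction | Free variables under $K$ | Satisfiability |
|---|---|---|
| monadic predicates [11] | any number | undecidable |
| $\exists$ bundled with $K$ [20] | any number | undecidable |
| monodic, and guarded or two-variable [22] | at most one | decidable |
| $\mathbf{BSK}$ | any number if existential, otherwise one | Tower-complete |

**Restrictions on polarity.** The closest precedent we know is the strictly positive calculus of de Almeida Borges and Joosten [4]. They decide implications between formulas built from $\top$, atoms, $\wedge$, $\Diamond$ and $\forall$ in quantified K4. Such formulas are dual to a part of the positive language used here. For first-order temporal logic, Peyras, Brunel and Chemouil [15] allow certain existential quantifiers under "always", using a bounded domain property. Restricting negation by its number of free variables comes from ten Cate and Segoufin [5].

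**Methods.** Our types are Hintikka's constituents [7], taken relative to the finite set $\Sigma$. Computing with an infinite structure through its finitely many orbits is familiar from automata over nominal sets [3]. The use of IND on a definable reachable set follows the usual completeness proofs for common knowledge [14].

## 6 Conclusions and Future work

The good computational behaviour sought in [23] does not depend on hiding the quantifier, or on having only one variable. In the function-free, equality-free language, it is enough to keep universal variables out of $\exists$, $K_i$ and $C_G$. With operations on explanations, it is enough to keep them out of unnegated atoms as well, provided the uniform answer problem is decidable.

Several questions remain. We have not treated the introspective models of [23]. The formulas being explained are closed, so we cannot yet say that someone knows who did it and why that person did it. It would also be useful to have a many-sorted class combining the negation of $\mathbf{BSK}$ on objects with the operations of $\mathbf{BSK}^{\mathrm f}$ on explanations. Finally, the lower bound uses unbounded nesting of existential quantifiers, and we do not know the exact complexity at each fixed depth.
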